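# Opinion dynamics with collective memory: the exact forgetting threshold of a long and heterogeneous news history at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past news compete for a place in a society's collective memory. We determine which of them survive in the opinion model of Boschi, Cammarota and Kühn, taken without noise, with frozen Hebbian couplings and with error-function response. Each item of news has a weight. We assume that the largest weight exceeds $\sqrt\pi/2$ and that the total weight per agent, the load, is small but fixed, which allows extensively many items. For an arbitrary history, the fate of an item is decided by an explicit function of the largest weight, outside a window that closes with the load. For two classes of long histories we find the exact threshold. Above it, the dynamics recovers the item from a distorted cue. Below it, every stable state, mixtures included, has an overlap with the item at most of the order of the square root of the load. This proves the replica prediction for the society's storage capacity at weak coupling. It also shows that one dominant item can erase extensively many others.

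*Keywords:* opinion dynamics, collective memory, forgetful Hopfield networks, storage capacity

## 1. Introduction

A society receives far more news than it can remember. Some events can be brought back years later by a faint reminder, while others vanish as soon as a bigger story arrives. Statistical physics offers many models of opinion formation [1], and it is natural to ask whether one of them can tell these two fates apart.

Boschi, Cammarota and Kühn [2] proposed a model in which the relations between agents record their past agreement. Strong news then turn the society into a Hopfield network of graded-response units [4]. In [3] they studied long and heterogeneous histories. They computed a storage capacity with the replica method, following work on ordinary [5], forgetful [6] and analogue [7] networks. Their simulations also showed that an item can be lost because other items are stronger, but they found no quantitative law for this effect.

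Rigorous work at extensive load has mostly concerned patterns of equal weight. It includes lower bounds on the capacity [8, 9] and descriptions of the retrieval states inside the retrieval phase [10, 11]. Stojnic [12] recovers the replica values of the capacity by random duality and numerical evaluation. The free energy has recently been obtained for Gaussian patterns [13]. For unequal weights [14], the condition under which a pure memory is destabilised by the strongest one is known for finitely many patterns [15]. The same instability appears in the mean-field theory of sparse forgetful networks [16]. These results do not say whether an unstable item survives inside a mixed state. Nor do they prove where the threshold lies when extensively many unequal items interfere.

In this paper we answer both questions for the noiseless model with frozen couplings and small load. First, an inequality for the response function removes weak items from all stable states at once. Second, for two classes of long histories, we find the exact threshold at fixed positive load and show that the dynamics attains it from a distorted cue. We borrow the use of local convexity from [10] and the iterative construction of replica states from Bolthausen [17]. Convexity is lost at the threshold, and most of the work goes into overcoming this.

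Sec. 2 describes the model. Sec. 3 gives the law of competition for arbitrary histories, Sec. 4 gives the exact threshold, and Sec. 5 concludes. The proofs are in the appendices.

## 2. The model

Each of $N$ agents has a preference $u_i$ and expresses the opinion $v_i=g(u_i)$, where $g=\operatorname{erf}$. News items are vectors $\xi^\nu$ of independent uniform signs. As in the capacity calculation of [3], the couplings are written by strong signals and then frozen, and the noise is switched off:

$$
\dot u_i=-u_i+\sum_{j\ne i}J_{ij}v_j,\qquad J_{ij}=\frac1N\sum_\nu w_\nu\xi_i^\nu\xi_j^\nu. \tag{1}
$$

A *history* is a finite or countable family of deterministic weights $w_\nu\in(0,\kappa]$, which may depend on $N$. We assume that the largest weight tends to $\kappa$, and that

$$\kappa>1/g'(0)=\sqrt\pi/2.$$

This is the condition for a single item of weight $\kappa$ to be stored at all. The *load* is $J_N=N^{-1}\sum_\nu w_\nu$.

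Two histories occur in [3]. Finitely many items presented with probabilities $\pi_\nu$ give $w_\nu=J_0\pi_\nu$, so $J_N\to0$. An endless stream of different items gives

$$
w_\nu=J_0\tilde\gamma_0\,e^{-\tilde\gamma_0(\nu-1)/N},\qquad \nu=1,2,\dots, \tag{2}
$$

so $\kappa=J_0\tilde\gamma_0$ and $J_N\to J_0$.

We call an equilibrium *stable* if its Jacobian has no positive eigenvalue. Eq. (1) is an analytic gradient flow with bounded trajectories, so every trajectory converges [20]. For Lebesgue-almost every initial condition the limit is stable [21].

We follow one item $\mu$, whose weight tends to $w$, through its overlap $m=N^{-1}\sum_i\xi_i^\mu v_i$. A *cue* is the initial condition

$$u_i(0)=I\xi_i^\mu+\sigma_I z_i,$$

with $I,\sigma_I>0$ and independent standard Gaussians $z_i$. Suppose that $\limsup J_N\le\delta^2$. We say that the item is

- **recalled** if the trajectory started from the cue converges to an equilibrium with $m\ge0.9\,m_c$, where $m_c>0$ is defined in Eq. (3);
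- **erased** if every stable equilibrium has $|m|\le A\delta$, where $A$ is a constant independent of $\delta$ and $w$.

Both statements are meant with probability tending to one as $N\to\infty$ at fixed $\delta$.

## 3. Competition between news of different weights

Define

$$
h_c=\sqrt{\ln(2\kappa/\sqrt\pi)},\qquad m_c=g(h_c),\qquad w_c=h_c/m_c. \tag{3}
$$

Thus $\kappa g'(h_c)=1$ and $\sqrt\pi/2<w_c<\kappa$.

**Theorem 1.** *Fix $\kappa>\sqrt\pi/2$, the cue parameters and $\theta>0$. There are $A=A(\kappa)$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and every history with $\limsup J_N\le\delta^2$. An item with $w\ge w_c+\theta$ is recalled, and an item with $w\le w_c-\theta$ is erased.*

The value $w_c$ is the known stability limit of a pure state [15]. The theorem shows that no mixture, of however many items, can shelter a weaker item.

When $J_N\to0$, both $\theta$ and $\delta$ can be taken arbitrarily small. For finitely many items this gives the law sought in [3], in the limit of strong signals. Item $\mu$ is remembered if $J_0\pi_\mu>w_c(J_0\max_\nu\pi_\nu)$ and is lost if the inequality is reversed. Only its strongest competitor matters.

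## 4. Extensively many news and the exact storage capacity

We now keep the load positive. Assume that $N^{-1}\sum_\nu w_\nu\,\boldsymbol\delta_{w_\nu}$ converges weakly to $\delta^2\varrho$, where $\boldsymbol\delta_t$ is a unit mass at $t$ and $\varrho$ is a probability measure on $(0,\kappa]$. Put

$$\Gamma(b)=\delta^2\int\frac{bt}{1-bt}\,\varrho(dt).$$

Given $h,s>0$, $b\ge0$ and a standard Gaussian $z$, let

$$
\tilde v=g\big(h+\sqrt s\,z+\Gamma(b)\tilde v\big),\qquad m=\mathbb E\tilde v,\quad q=\mathbb E\tilde v^2,\quad C=\mathbb E[z\tilde v]/\sqrt s. \tag{4}
$$

The replica-symmetric equations for an item of weight $w$ are

$$
h=wm,\qquad s=q\,\Gamma'(b),\qquad b=C. \tag{5}
$$

For small $\delta$ they leave no ambiguity in $\tilde v$ (Appendix C). We set

$$
w^*=\inf\{w:\ \text{Eq. (5) has a solution with } h>0,\ s>0,\ 0\le b<1/\kappa\}. \tag{6}
$$

We consider two kinds of history.

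- **(S) A steady stream.** Near $\kappa$, the law $\varrho$ has a density, which tends to some $\varrho_0\in(0,\infty)$ at $\kappa$.
- **(D) A dominant item.** All weights except the largest are at most some $\kappa_0<\kappa$.

We also need the functions

$$
\lambda(h)=\frac{g(h)}h-g'(h),\qquad a(h)=\frac{g''(h)^2}{2\lambda(h)}+\frac{g'''(h)}2.
$$

When no argument is shown, $\lambda,a,g'',g'''$ are evaluated at $h_c$. We put $B=\lambda/(h_c|g''|)$.

**Theorem 2.** *Fix $\kappa>\sqrt\pi/2$, $\varrho$, the cue parameters and, in case (D), $\kappa_0$. There are $A$ and $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$ and every history of type (S) or (D), an item with $w>w^*$ is recalled and an item with $w<w^*$ is erased. Moreover:*

*(S) The threshold satisfies $w^*=w_c+2Bw_c^2m_c\sqrt{a\kappa\varrho_0}\,\delta+o(\delta)$ as $\delta\to0$. For $w^*<w<\kappa$, the distance from the recalled overlap to the set of values of $m$ solving Eq. (5) tends to zero in probability.*

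*(D) The threshold satisfies $w^*=w_c+O(\delta^2)$. It is the point at which $\kappa C=1$ on a smooth branch of solutions of Eq. (5), and this branch continues below $w^*$.*

The cue may be arbitrarily weak and distorted. It affects $\delta_0$ but not $w^*$.

### 4.1. A steady stream

For the history (2), $\delta^2=J_0$ and $\varrho$ is uniform on $(0,\kappa]$, so

$$\Gamma(b)=-J_0\Big(1+\frac{\ln(1-\kappa b)}{\kappa b}\Big).$$

With $s=J_0^2r$, Eqs. (4) and (5) are the fixed-point equations of [3] without external signal. The capacity computed there is therefore $\alpha_c=\tilde\gamma_0^{-1}\ln(\kappa/w^*)$.

For fixed $\kappa=J_0\tilde\gamma_0>\sqrt\pi/2$ and every sufficiently small $J_0$, Theorem 2 shows that this value is exact. The item $\mu=\lceil\alpha N\rceil$ is recalled if $\alpha<\alpha_c$ and erased if $\alpha>\alpha_c$. Furthermore,

$$\tilde\gamma_0\alpha_c=\ln(\kappa/w_c)-2Bh_c\sqrt{aJ_0}+o(\sqrt{J_0}).$$

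Case (S) also covers streams whose items stay on air for independent random times taking finitely many values. One conditions on these times, and $\varrho$ is a mixture of uniform laws.

### 4.2. A dominant item

Take the stream (2), write $\kappa_0=J_0\tilde\gamma_0$, and add one item of weight $\kappa>\kappa_0$. This leaves $\varrho$ and Eq. (5) unchanged, but it tightens the constraint in Eq. (6). For small $J_0$ the capacity becomes

$$\tilde\gamma_0^{-1}\max\{0,\ln(\kappa_0/w^*)\}.$$

Since $w_c$ increases strictly with $\kappa$, one item erases a positive fraction of the memories that the stream would otherwise leave. If $w_c(\kappa)>\kappa_0$, the capacity drops to zero.

## 5. Conclusions

At small load, an item is forgotten when recalling it no longer keeps its strongest competitors quiet. It then disappears from mixed states too, up to an overlap of order $\delta$. For a steady stream the transition occurs exactly where the replica solution ceases to exist. With a dominant item it occurs while that solution still exists.

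Our bound $\delta_0$ is not explicit, so we do not certify the values $J_0=0.15$ and $0.2$ used in [3]. We have not treated dynamical noise, persistent signals, or couplings that keep evolving during recall. It also remains open whether Eq. (6) is exact for histories outside (S) and (D).

## Appendix A. Notation and uniform estimates

The symbols $c>0$, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly in $w$ and in large $N$. They may depend on $\kappa,\kappa_0,\varrho$, and on the cue where it is used. The symbol $o_N(1)$ denotes an error that tends to zero in probability as $N\to\infty$ at fixed $\delta$. All estimates hold with probability tending to one. We write $\kappa$ and $w$ for the weights converging to them, at a cost $o_N(1)$.

After changing signs agent by agent, $\xi_i^\mu=1$. A bar denotes an average over agents, and $\operatorname{rms}(v)=(\overline{v^2})^{1/2}$. For $p=(p_\nu)_{\nu\ne\mu}$ and $W=\operatorname{diag}(w_\nu)_{\nu\ne\mu}$, set

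$$
\hat p_i=\sum_{\nu\ne\mu} p_\nu\xi_i^\nu,\qquad |p|^2=\langle p,p\rangle=\sum_{\nu\ne\mu} p_\nu^2,\qquad \|p\|^2=\langle p,W^{-1}p\rangle\ge|p|^2/\kappa.
$$

For small $|\Gamma|$, let $f_\Gamma$ solve $f_\Gamma(t)=g(t+\Gamma f_\Gamma(t))$. It is odd, and $f_\Gamma-g$ is uniformly $O(|\Gamma|)$, as is each of its derivatives. Put $f=f_{-J_N}$.

At an equilibrium let $h=wm$ and $y_\nu=w_\nu\overline{\xi^\nu v}$. Then

$$
v=f(h+\hat y),\qquad h=w\bar v,\qquad \langle p,W^{-1}y\rangle=\overline{v\hat p}\quad\text{for all }p. \tag{A1}
$$

Stability means $J\preceq\operatorname{diag}(1/g'(u))$, where $J$ has zero diagonal. Add $J_N$ to both diagonals and use that $XX^T$ and $X^TX$ have the same norm. Stability then reads

$$
\overline{f'(h+\hat y)(r+\hat p)^2}\le r^2/w+\|p\|^2\quad\text{for all }r\in\mathbb R\text{ and all }p. \tag{A2}
$$

Along a trajectory we write $u=h+\hat y+e$, where $h(0)=0$, $y(0)=0$, $e(0)=u(0)$ and

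$$
\dot h=-h+w\bar v,\qquad \dot y_\nu=-y_\nu+w_\nu\overline{\xi^\nu v},\qquad \dot e=-e-J_Nv. \tag{A3}
$$

In particular $|h|\le\kappa$.

We use two standard inequalities. Let $M$ be positive and diagonal, let $\mathcal E=\{p:\langle p,M^{-1}p\rangle\le1\}$, and put $E_t=\sqrt{\operatorname{tr}M}+t\|M\|_{\rm op}^{1/2}$. Each of the following holds with probability at least $1-2e^{-t^2}$, with absolute constants.

- *Matrix deviation* [22]. For a fixed set $S$ of agents, $\sup_{p\in\mathcal E}\big|(\sum_{i\in S}\hat p_i^2)^{1/2}-\sqrt{|S|}\,|p|\big|=O(E_t)$.
- *Talagrand's comparison inequality* [23, Secs. 8.5–8.6]. Suppose that a process on $\mathcal E\times\mathcal E$ vanishes at the origin, and that its increments have sub-Gaussian norm at most the Euclidean distance. Then its absolute value is uniformly $O(E_t)$.

**Lemma 1.** *Uniformly in $p$ and in sets $S$ of agents:*

*(a) $\operatorname{rms}(\hat p)=|p|+O(\delta)\|p\|$ and $\overline{\hat p}=O(\delta)\|p\|$.*

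*(b) If $|S|=\tau N$, then $\overline{\hat p^2\mathbf 1_S}=O(\delta^2+\tau\ln(e/\tau))\|p\|^2$.*

*(c) For given 1-Lipschitz functions $F_i$, the average $N^{-1}\sum_iF_i(\hat y_i,\hat p_i)$ is within $O(\delta)$ of its mean, uniformly in $\|y\|,\|p\|\le1$.*

*Proof.* Take $M=W$. The first part of (a) is matrix deviation with $t=\ln N$. For (b), take $t^2=\ln\binom N{|S|}+2\ln N$ and a union bound. The centred average in (c), multiplied by $\sqrt N$, has sub-Gaussian increments, so the comparison inequality applies. The second part of (a) is a case of (c). ∎

A finite grid makes (c) uniform in bounded scalar parameters such as $h$ and $e^{-t}$.

## Appendix B. Mutual influence of the patterns

**Lemma 2.** *For every $h>0$ we have $3a(h)>|g'''(h)|$. If $0<h\le\kappa$ and $X$ is a symmetric random variable with $\mathbb EX^4\le3(\mathbb EX^2)^2<\infty$, then*

$$
c\big[\min(1,\mathbb EX^2)+(h-h_c)^2\big]\le\frac1{w_c}-\frac{\mathbb Eg(h+X)}h+B\Big(\mathbb Eg'(h+X)-\frac1\kappa\Big). \tag{B1}
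$$

*Proof.* We have $g''(h)=-2hg'(h)$ and $g'''(h)=(4h^2-2)g'(h)$, so the first claim is clear for $h^2\ge1/2$. For $h^2<1/2$,

$$\lambda(h)=g'(h)\int_0^1\big(e^{h^2(1-r^2)}-1\big)\,dr\le\tfrac89h^2g'(h).$$

Hence $a(h)\ge\frac54g'(h)$, whereas $|g'''(h)|\le2g'(h)$.

For (B1), put

$$
P(t,h)=\frac{g(t+h)-g(t-h)}{2h},\qquad Q(t,h)=\frac{g'(t+h)+g'(t-h)}2,
$$

extended continuously to $h=0$. Put also

$$\Psi(Q)=g'(0)\int_0^1\big(Q/g'(0)\big)^{r^2}dr.$$

Then $\Psi''<0$, $\Psi(0)=0$ and $\Psi(g'(x))=g(x)/x$. Consequently $\Psi(1/\kappa)=1/w_c$ and $\Psi'(1/\kappa)=B$.

Clearly $P=\Psi(Q)$ when $t=0$. We claim that $P<\Psi(Q)$ when $t\ne0$. Choose $x>0$ with $g'(x)=Q$, and let $\omega=g(x)/x$ and $k=(\omega-Q)/(2xQ)>0$. On $r\ge0$ consider

$$D(r)=g(r)-\omega r-k(g'(r)-Q),\qquad D'(r)=g'(r)(1+2kr)-\omega.$$

The function $g'(r)(1+2kr)$ is strictly log-concave. It exceeds $\omega$ at $0$ and equals $\omega$ at $x$. Thus $D\le D(x)=0$, with equality only at $x$. Adding the values of $D$ at $r_\pm=|t\pm h|$ gives

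$$\frac{g(r_+)+g(r_-)}{r_++r_-}\le\omega,$$

strictly unless $r_+=r_-$. If $0<|t|\le h$, the left side is $P$ and $r_+\ne r_-$. If $|t|>h$, the left side exceeds $P$, because $g'$ decreases on $[0,\infty)$. The claim follows.

By concavity, $\mathcal D=1/w_c+B(Q-1/\kappa)-P$ is therefore nonnegative on $\mathbb R\times[0,\kappa]$ and vanishes only at $(0,h_c)$. Its Hessian there is diagonal, with positive entries $2aB$ and $-\Psi''(1/\kappa)g''^2$. As $|t|\to\infty$ it tends to $1/w_c-B/\kappa>0$. Hence

$$\mathcal D(t,h)\ge c\big[\min(1,t^2)+(h-h_c)^2\big].$$

Set $t=X$ and take expectations. Symmetry gives the right side of (B1). The Paley–Zygmund bound $\mathbb P(X^2\ge\frac12\mathbb EX^2)\ge\frac1{12}$ gives the left side. ∎

**Lemma 3.** *Suppose $w\le w_c+O(\delta)$. For a sufficiently large constant $A$, any stable equilibrium with $m\ge A\delta$ satisfies*

$$w=w_c+O(\delta),\qquad (h-h_c)^2+\|y\|^2=O(\delta).$$

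*Proof.* By (A1), $\|y\|^2=\overline{v\hat y}=O(\|y\|)$, so $\|y\|=O(1)$. Let $X$ be $\sum_\nu\pm y_\nu$ with fresh independent signs. Lemma 1(c) gives $m=\mathbb Eg(h+X)+O(\delta)$.

In (A2) take $r=0$, and let $p$ be the coordinate vector of the strongest item. Since $\hat p_i^2=1$, we obtain $\mathbb Eg'(h+X)\le1/\kappa+O(\delta)$. The right side of (B1) is thus at most

$$\frac1{w_c}-\frac{1-O(\delta/m)}w+O(\delta).$$

This is at most $O(1/A)$. For large $A$ it forces $h\ge h_c/2$, and hence $m\ge c$. The same bound now gives $w=w_c+O(\delta)$ and $|y|^2+(h-h_c)^2=O(\delta)$. Finally, by Lemma 1(a),

$$
\|y\|^2=f(h)\overline{\hat y}+O\big(\overline{\hat y^2}\big)=O\big(\delta\|y\|+|y|^2+\delta^2\|y\|^2\big)=O(\delta).\qquad∎
$$

Negative overlaps are covered by the symmetry $u\mapsto-u$.

**Lemma 4.** *Assume only that the weights are at most $\kappa$ and that the load is $O(\delta^2)$. Let $w$ range over a compact subset of $(\sqrt\pi/2,\kappa]$, and let $h_w>0$ solve $h_w=wg(h_w)$. For each small $\theta>0$ there is $T_0$ such that the following holds for small $\delta$ and the trajectory started from the cue. First, $\|y(T_0)\|=O_\theta(\delta)$. Second, for $t\ge T_0$ and as long as $\|y\|\le\sqrt\delta$,*

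$$
|h-h_w|\le\theta,\qquad \operatorname{rms}(e)\le\theta,\qquad \frac d{dt}\|y\|\le\big(\kappa g'(h_w)-1+O(\theta)\big)\|y\|+O(\delta).
$$

*Proof.* Let $\phi=e^{-t}u(0)$, so that $e_i=\phi_i+O(\delta^2)$. The vector $g(h+\phi)$, at a fixed value of $h$, is independent of the other items. Lemma 1(c) and the law of large numbers give

$$
\tfrac12\tfrac d{dt}\|y\|^2=-\|y\|^2+\overline{\gamma\hat y^2}+O(\delta)\|y\|,
$$
$$
\dot h=-h+w\,\mathbb Eg\big(h+e^{-t}(I+\sigma_Iz)\big)+O(\|y\|+\delta).
$$

Here $\gamma_i$ is a value of $g'$ between $h+\phi_i$ and $h+\phi_i+\hat y_i$.

Consider the second equation without its error. Its solution is positive for $t>0$, since $I>0$. Its right side is at least $-h+w\mathbb Eg(h+e^{-t}\sigma_Iz)$. This odd function converges in $C^1$ to $-h+wg(h)$, which has positive slope at zero. The solution therefore stays away from zero and converges to $h_w$, uniformly in $w$.

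Choose $T_0$ so that this solution is within $\theta/2$ of $h_w$ at $T_0$, and $\operatorname{rms}(\phi)\le\theta^2$ from then on. Gronwall's inequality gives $\|y(T_0)\|=O_\theta(\delta)$ and $|h(T_0)-h_w|<\theta$.

Afterwards, at $h=h_w\pm\theta$, the restoring drift is at least $c\theta$ and the errors are $O(\theta^2+\sqrt\delta)$. So $h$ stays in the interval. Outside a set of agents of density $O(\theta^2)$ we have $|\phi_i|+|\hat y_i|\le\theta$, and thus $\gamma_i\le g'(h_w)+O(\theta)$. Lemma 1(a,b) gives the last inequality. ∎

*Proof of Theorem 1.* Erasure follows from Lemma 3. If $w\ge w_c+\theta$, then $\kappa g'(h_w)-1$ is negative and bounded away from zero. Lemma 4, applied with a smaller $\theta$, then keeps $\|y\|=O_\theta(\delta)$ and $h$ near $h_w$ for all time. The limiting overlap is $h/w$, and $h_w/w=g(h_w)\ge m_c$. ∎

## Appendix C. Replica states

At a solution of Eq. (5), Cauchy–Schwarz gives $b^2\le q/s$, that is, $b^2\Gamma'(b)\le1$. A second application gives

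$$\Gamma(b)^2\le\kappa\delta^2b^2\Gamma'(b)\le\kappa\delta^2.$$

Hence $\tilde v=f_\Gamma(h+X)$ with $X=\sqrt s\,z$, and $C=\mathbb Ef_\Gamma'(h+X)$. Since $f_\Gamma'=g'+O(\delta)$ and $f_\Gamma$ is odd,

$$1/w=\mathbb Eg(h+X)/h+O(\delta),\qquad b=\mathbb Eg'(h+X)+O(\delta).$$

By Lemma 2, every solution with $b<1/\kappa$ and $w\le w_c+O(\delta)$ satisfies

$$
w=w_c+O(\delta),\qquad s+(h-h_c)^2=O(\delta). \tag{C1}
$$

We next realise such states in the finite system. In case (D) we label the dominant item $0$, remove it from $y,p,W$, and call its coordinate $x$. In Eq. (4) we then replace $h$ by $h+x\xi$, where $\xi$ is an independent sign, and put $M=\mathbb E\xi\tilde v$. In case (S) we set $x=0$.

A *trial state* is a point $(x,h,s,b)$ satisfying $s=q\Gamma'(b)>0$, with $b\ge0$ and $\Gamma(b),\Gamma'(b)=O(\delta)$. We require $b<1/\kappa$ in case (S) and $b<1/\kappa_0$ in case (D). The other two equations in (5) need not hold. Put $K=(W^{-1}-b)^{-1}$.

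**Lemma 5.** *Uniformly over a compact set of trial states, there is a vector $y^*$ such that $v^*=f(h+x\xi^0+\hat y^*)$ satisfies*

$$
\overline{v^*\hat p}=\langle p,W^{-1}y^*\rangle+(C-b)\langle p,y^*\rangle+o_N(1)\|p\|\quad\text{for all }p. \tag{C2}
$$

*Moreover, up to errors $o_N(1)$,*

$$
\overline{v^*}=m,\quad \overline{\xi^0v^*}=M,\quad \max_\nu|y^*_\nu|=0,\quad |y^*|^2=s,
$$
$$
\|y^*\|^2=q(\delta^2+\Gamma(b))+bs,\qquad \langle y^*,Ky^*\rangle=\tfrac12q\Gamma''(b).
$$

*The statement about $\xi^0$ applies only in case (D).*

*Proof.* The limits of $N^{-1}\operatorname{tr}K^j$ for $j=1,2,3$ are $\delta^2+\Gamma$, $\Gamma'$ and $\Gamma''/2$. Keep only the $O(N)$ items with $w_\nu>\tau$, where $\tau$ is small and is not an atom of $\varrho$. Let $k_j$ be the corresponding truncated limits, and let $\mathsf X=(\xi_i^\nu/\sqrt N)_{\nu,i}$. Starting from $v^0=\sqrt q\,\mathbf 1$ and $\zeta^{-1}=0$, iterate

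$$
\zeta^t=\mathsf Xv^t-c_tK\zeta^{t-1},\qquad z^{t+1}=\mathsf X^TK\zeta^t-k_1v^t,\qquad v^{t+1}=f_\Gamma(h+x\xi^0+z^{t+1}).
$$

Here $c_t$, for $t\ge1$, is the limiting average of $f'_\Gamma(h+x\xi^0+z^t)$.

We use the state evolution theorem for approximate message passing [18], which holds for independent sign entries by [19]. For this iteration it states that the joint empirical laws of finitely many iterates and of the side information converge in Wasserstein-2 distance. The limits of $(\zeta^t)$ are centred Gaussians, independent of the weights, with covariance $\mathbb Ev^tv^{t'}$. The limits of $(z^{t+1})$ are centred Gaussians, independent of $\xi^0$, with covariance $k_2\mathbb Ev^tv^{t'}$. The hypotheses hold because the nonlinearities are Lipschitz and the side information is bounded. The covariances are nonsingular by induction, since each new $v^t$ is a strictly increasing function of a new Gaussian coordinate.

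Fix $t$ and let $\tau\to0$. Then $\mathbb E(v^t)^2=q$, $\mathbb E(z^t)^2=s$ and $c_t=C$. Also

$$
\mathbb E(v^{t+1}-v^t)^2\le\Gamma'\sup(f'_\Gamma)^2\,\mathbb E(v^t-v^{t-1})^2,
$$

and the factor is $O(\delta)$. So the differences between successive iterates vanish geometrically.

Set $y^*=K\zeta^t/\sqrt N$, with zero entries on the discarded items. Then $\hat y^*=z^{t+1}+k_1v^t$. Thus $v^t$ solves $v=g(h+x\xi^0+\hat y^*-J_Nv)$ up to a small rms error, and so it is close to $v^*$. The first recursion gives (C2) on the retained items. For $p$ supported on the discarded items, matrix deviation gives

$$\operatorname{rms}(\hat p)=O\big(\sqrt\tau+\varrho((0,\tau])^{1/2}\big)\|p\|.$$

The remaining limits follow from Wasserstein-2 convergence, which also gives $\max_\nu|\zeta_\nu^t|=o(\sqrt N)$.

All errors are made arbitrarily small by taking $t$ large, then $\tau$ small, then $N$ large. The asserted quantities are continuous in the trial state, so a finite net and a diagonal argument give uniformity. ∎

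## Appendix D. A dominant item

By Theorem 1 it suffices to treat $|w-w_c|\le\theta$, for a small constant $\theta$. Then $\mu\ne0$ and $w\le\kappa_0$.

### D.1. Reduction to one coordinate

Let $H=N^{-1}\sum_{\nu\ne0}w_\nu\xi^\nu(\xi^\nu)^T$. By Lemma 1, $\|H\|_{\rm op}\le\kappa_0+O(\delta)$, and the columns of $H$ in any set of small density have small operator norm. Hence there is $r_0>0$ such that

$$
\|H\operatorname{diag}\gamma\|_{\rm op}\le1-c\quad\text{if }0\le\gamma_i\le2\text{ and }\operatorname{rms}(\gamma-1/\kappa)\le r_0. \tag{D1}
$$

Let $F'=f$. Equilibria correspond to critical points of

$$
\Phi(x,h,y)=\overline{F(h+x\xi^0+\hat y)}-\frac{x^2}{2\kappa}-\frac{h^2}{2w}-\frac{\|y\|^2}2.
$$

By (A2), the stable ones have nonpositive Hessian. By (D1), $\Phi$ is uniformly concave in $(h,y)$ on a box $|x|,|h-h_c|,\|y\|\le r_1$ of fixed size.

Now consider Eq. (5) with the extra field $x\xi$, writing $C=\mathbb Ef'_\Gamma$. The equations are smooth up to $s=0$. At $\delta=0$ they read

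$$s=0,\qquad h=w\mathbb Eg(h+x\xi),\qquad b=\mathbb Eg'(h+x\xi).$$

Since $w_cg'(h_c)<1$, the implicit function theorem gives a unique solution near $(h,s,b)=(h_c,0,1/\kappa)$. It is smooth in $(x,w,\delta^2)$ and even in $x$. Thus $M(x)$ is odd, and $M'(0)=C(w)$, the value of $C$ at $x=0$.

At $(w,\delta)=(w_c,0)$ we have $C'(w)<0$, and Taylor expansion gives

$$
h=h_c+\frac{g''}{2\lambda}x^2+O(x^4),\qquad \frac{M(x)}x=\frac1\kappa+\Big(a-\frac{g'''}3\Big)x^2+O(x^4).
$$

The last coefficient is positive by Lemma 2. We can therefore fix $r_2\le r_1$ and $\theta$ so that, for small $\delta$ and $0<|x|\le r_2$,

$$
|h-h_c|\le r_1/2,\qquad C'(w)<0,\qquad M(x)/x\ge C(w). \tag{D2}
$$

The equation $\kappa C(w)=1$ has a unique root, equal to $w_c+O(\delta^2)$. By (C1) and local uniqueness, this root is $w^*$.

By Lemma 5 and uniform concavity, $\Phi(x,\cdot,\cdot)$ has a unique critical point in the box for each $|x|\le r_2$. It is the maximiser, and it lies within $o_N(1)$ of the replica state. The maximum $\varphi(x)$ satisfies, uniformly in $x$,

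$$
\varphi'(x)=M(x)-x/\kappa+o_N(1). \tag{D3}
$$

### D.2. Erasure

The total field at the maximiser solves $\phi_x=x\xi^0+Hf(\phi_x)$. Its derivative at $x=0$ is

$$\psi=\big(1-H\operatorname{diag}f'(\phi_0)\big)^{-1}\xi^0.$$

The matrix here has bounded norm and is independent of $\xi^0$. Therefore $\Omega=(\overline{\psi^4})^{1/2}$ is bounded in probability.

By (D1), $\operatorname{rms}(\phi_x-\phi_0-x\psi)=O(\Omega x^2)$. Hence $\varphi'(x)=\varphi'(0)+x\varphi''(0)+O(\Omega x^2)$. Compare this with (D3), letting $N\to\infty$ and then $x\to0$. We obtain

$$\varphi''(0)=C(w)-1/\kappa+o_N(1).$$

Let $w<w^*$, so that $C(w)>1/\kappa$. By Lemma 3, a stable equilibrium with $m\ge A\delta$ is one of the maximisers above, with $\varphi'(x)=0$. By (D2) and (D3), $x=o_N(1)$.

The number $\varphi''(0)$ is the Hessian of $\Phi$ along the tangent to the curve of maximisers at $x=0$. Evaluating the Hessian in that same direction at our equilibrium changes it by

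$$\overline{(f'(\phi_x)-f'(\phi_0))\psi^2}=O(\Omega|x|)=o_N(1).$$

It is therefore positive, which contradicts stability.

### D.3. Recall

Let $w>w^*$. Choose $r_3\le r_2$ such that $M(x)/x<1/\kappa$ for $0<|x|\le r_3$, and shrink the box to $|x|\le r_3$. By (D3) and concavity, $\Phi\le\varphi(0)-c_1$ on its boundary, for some $c_1>0$ independent of $N$.

First run Eq. (1) with the matrix $H-J_N$ in place of $J$. This system has the equilibrium $u^0=\phi_0-J_Nf(\phi_0)$. By Lemma 4, the trajectory comes within rms distance $O(\theta)$ of $u^0$. By (D1), it then approaches $u^0$ at a rate independent of $N$.

This trajectory is independent of $\xi^0$, so its overlap with $\xi^0$ is $o_N(1)$ on bounded time intervals. By Gronwall's inequality, the true trajectory stays within $o_N(1)$ of it on such intervals. For any $\tau>0$, the true trajectory is thus within $\tau$ of $u^0$ at some fixed time $t_1$.

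Let $F^*$ be the Legendre transform of $F$. The Lyapunov function of [4] is

$$\mathcal L=\overline{F^*(v)}-\tfrac12\sum_\nu w_\nu(\overline{\xi^\nu v})^2,$$

where the sum runs over all items. It is nonincreasing in time and Lipschitz in $u$ for the rms distance. Let $Y(v)=(w_\nu\overline{\xi^\nu v})_\nu$, viewed as a point $(x,h,y)$. Young's inequality gives $\Phi(Y(v))\ge-\mathcal L$. Its equality case gives $-\mathcal L\ge\varphi(0)$ at $u^0$. Consequently

$$\Phi(Y(v(t)))\ge\varphi(0)-O(\tau)\qquad(t\ge t_1).$$

For small $\tau$, the point $Y(v(t))$ cannot leave the box. Its overlap is then at least $(h_c-r_1)/w$, which exceeds $0.9\,m_c$ if $r_1$ and $\theta$ were chosen small. This proves case (D). ∎

## Appendix E. A steady stream

### E.1. The critical replica solution

For $b=1/\kappa-G$ with $G\to0$, assumption (S) gives

$$
\Gamma=O\big(\delta^2\ln(1/G)\big),\qquad \Gamma'\sim\frac{\kappa\varrho_0\delta^2}G,\qquad \Gamma''\sim\frac{\kappa\varrho_0\delta^2}{G^2}. \tag{E1}
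$$

Let $G_0=m_c\sqrt{a\kappa\varrho_0}$ and first fix $G=G_0\delta$. For $h$ near $h_c$, the equation $s=q\Gamma'$ is a contraction in $s$. Its solution is continuous in $h$ and is $O(\delta)$. Since $C=g'(h)+O(\delta)$, some $h=h_c+O(\delta)$ gives $C=b$. Setting $w=h/m$ produces a solution of Eq. (5) with $w=w_c+O(\delta)$.

Now take any solution with $b<1/\kappa$ and with $w$ at most this value. By (C1), $G=o(1)$ and $s=O(\delta)$. By (E1), $asG\sim G_0^2\delta^2$. Hence $G\ge c\delta$ and $\Gamma=o(\delta)$. Taylor expansion gives

$$
\frac1w=\frac{g(h)}h+\frac{g''}{2h_c}s+o(\delta),\qquad b=g'(h)+\frac{g'''}2s+o(\delta).
$$

Thus $h=h_c+O(\delta)$, and eliminating $h$ yields

$$\frac1{w_c}-\frac1w=B(G+as)+o(\delta).$$

These solutions form a compact set, so $w^*$ is attained at some $(h^*,s^*,b^*)$. We have $G+as\ge(2+o(1))G_0\delta$, with asymptotic equality for the solution constructed first. This proves the expansion of $w^*$ in Theorem 2. It also shows that

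$$
\frac1\kappa-b^*\sim as^*\sim G_0\delta,\qquad \tfrac12q^*\Gamma''(b^*)=\frac1{2a}+o(1), \tag{E2}
$$

where $q^*$ is the value of $q$ at this solution.

From now on $K=(W^{-1}-b^*)^{-1}$ and $[p]^2=\langle p,K^{-1}p\rangle$. Then

$$c\delta\|p\|^2\le[p]^2=\|p\|^2-b^*|p|^2\le\|p\|^2.$$

### E.2. A uniform expansion

**Lemma 6.** *Fix $R$. Uniformly in $|h|\le\kappa$, $\|y\|\le R\sqrt\delta$ and $p$,*

$$
\overline{g'(h+\hat y)\hat p}=g''(h)\langle y,p\rangle+o(\sqrt\delta)\|p\|, \tag{E3}
$$
$$
\overline{g'(h+\hat y)\hat p^2}=\Big(g'(h)+\tfrac12g'''(h)|y|^2\Big)|p|^2+g'''(h)\Big(\langle y,p\rangle^2-\sum_\nu y_\nu^2p_\nu^2\Big)+o(1)[p]^2. \tag{E4}
$$

*Both estimates survive a uniform change of $O(\delta^2)$ in the factors $g'(h+\hat y_i)$.*

*Proof.* Normalise $\|p\|=1$, write $y=R\sqrt\delta\,y'$, and let $T=\ln(1/\delta)$. Apply Lemma 1(b) to the set where $|\hat p_i|>T$. Since $\sup_\tau[O(\tau\ln(e/\tau))-T^2\tau]=O(e^{-cT^2})$, we get

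$$\overline{(\hat p^2-T^2)_+}=O(\delta^2).$$

The same holds for $y'$. It also holds for the expectations, by sub-Gaussian tails.

It follows that $g'(h+\hat y)-g'(h)-g''(h)\hat y$ has rms $O(\delta T^2)$. Together with Lemma 1(a) and polarisation, this gives (E3).

For (E4), matrix deviation with $M=K$ gives $\operatorname{rms}(\hat p)=|p|+O(\delta\sqrt T)[p]$. Since $|p|=O(\delta^{-1/2})[p]$, we obtain $\overline{\hat p^2}=|p|^2+o(1)[p]^2$.

It remains to treat the average of $(g'(h+\hat y)-g'(h))\hat p^2$. Clipping $\hat y'$ and $\hat p$ at $\pm T$ changes this average and its mean by $o(\delta)$. The clipped function has Lipschitz constant $O(\sqrt\delta\,T^2)$. By Lemma 1(c), its average is within $o(\delta)$ of its mean. By Taylor expansion and symmetry, the unclipped mean is $\frac12g'''(h)\mathbb E\hat y_1^2\hat p_1^2+O(\delta^2)$. Finally,

$$
\mathbb E\hat y_1^2\hat p_1^2=|y|^2|p|^2+2\langle y,p\rangle^2-2\sum_\nu y_\nu^2p_\nu^2,
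$$

and $o(\delta)\|p\|^2=o(1)[p]^2$. ∎

Let $y^*$ come from a trial state $(h,s,b)$ with $b\le1/\kappa-c\delta$. Put

$$d=y-y^*,\qquad \sigma=|y|^2-|y^*|^2.$$

The main term of (E4) is the quadratic form of the derivative of

$$y\mapsto\big(g'(h)+\tfrac12g'''(h)|y|^2\big)y-\tfrac13g'''(h)y^3,$$

where the cube is taken coordinatewise. Also $C=g'(h)+\frac12g'''(h)s+o(\delta)$ and $\max|y^*_\nu|=o_N(1)$. Polarising (E4) and integrating from $y^*$ to $y$ therefore gives

$$
\begin{aligned}
\overline{(g(h+\hat y)-g(h+\hat y^*))\hat p}={}&C\langle p,d\rangle+\tfrac12g'''(h)\sigma\langle p,y\rangle-\tfrac13g'''(h)\langle p,d^3\rangle\\
&+o(1)[p][d]+o_N(1)\|p\|.
\end{aligned} \tag{E5}
$$

The same holds with $f$ in place of $g$ on the left, or with a common shift of size $O(\delta^2)$ in both arguments.

### E.3. Erasure

**Lemma 7.** *Let $w<\kappa$ and fix $R$. For every stable equilibrium with $h\ge h_c/2$ and $\|y\|\le R\sqrt\delta$, there is a trial state $(h,s,b)$ with $b\le1/\kappa-c\delta$ such that $|C-b|+|h-w\mathbb E\tilde v|=o_N(1)$.*

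*Proof.* Start from $s=|y|^2$ and $b=0$. If $s\ge q\Gamma'(0)$, increase $b$ until $s=q\Gamma'(b)$. By (E1) this happens before $1/\kappa-c\delta$. Otherwise keep $b=0$ and increase $s$ until equality holds, which happens at $s=O(\delta^2)$. In both cases $s=|y|^2+o(\delta)$ and $s\ge c\delta^2$.

Take $y^*$ from Lemma 5. Subtract (C2) from (A1) with $p=d$, and use (E5) and $\langle d,y^*\rangle=(\sigma-|d|^2)/2$. This gives

$$
\|d\|^2-\frac{C+b}2|d|^2+\frac{g'''(h)}3\sum_\nu d_\nu^4=\frac\sigma2\big(C-b+g'''(h)\langle d,y\rangle\big)+o(1)[d]^2+o_N(1). \tag{E6}
$$

The first term on the right is at most $o_N(1)$. Indeed, either $\sigma=o_N(1)$, or else $b=0$, $\sigma\le o_N(1)$ and the bracket is positive.

We claim that stability implies

$$
\tfrac12\big(\|d\|^2-C|d|^2\big)+\tfrac13g'''(h)\sum_\nu d_\nu^4\ge-o(1)[d]^2-o_N(1). \tag{E7}
$$

Apply (A2) and (E4) to the coordinate vector of the strongest item. This gives $C\le1/\kappa+o(\delta)$, which proves (E7) if $g'''(h)\ge0$.

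If $g'''(h)<0$, apply (A2) with $p=d$ and $r=g''(h)\langle y,d\rangle/\lambda(h)$. Since $1/w=g(h)/h+o(1)$, Lemma 6 gives

$$
\|d\|^2-C|d|^2\ge2a(h)\langle y,d\rangle^2+|g'''(h)|\sum_\nu d_\nu^4-o(1)[d]^2-o_N(1).
$$

As $a(h)>0$ and $\frac12>\frac13$, (E7) follows again.

Subtracting (E7) from (E6) leaves $\|d\|^2-b|d|^2\le o(1)[d]^2+o_N(1)$. The left side is at least $c[d]^2$, so $\|d\|=o_N(1)$. Hence $h=w\mathbb E\tilde v+o_N(1)$. Comparing (A1) and (C2) at $p=y^*$ gives $(C-b)s=o_N(1)$. ∎

If $w<w^*$, Lemma 3 shows that Lemma 7 applies to every stable equilibrium with $m\ge A\delta$. The trial states in Lemma 7 lie in a compact set containing no solution of Eq. (5). No such equilibrium can therefore exist, and the item is erased.

### E.4. Recall

Let $w>w^*$. We construct a forward-invariant region with a conical tip near the critical replica state.

Take $y^*,v^*$ from Lemma 5 at $(h^*,s^*,b^*)$, and put $e^*=-J_Nv^*$. Then $v^*=g(h^*+\hat y^*+e^*)$. Along the flow (A3) define

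$$
\ell=h-h^*-\frac{g''}{2\lambda}\sigma,\qquad \eta=\frac{\operatorname{rms}(e-e^*)}{\sqrt\delta},\qquad \ell_0=\min\Big\{\delta,\frac{(w-w^*)m_c}2\Big\},
$$
$$
\Delta=\frac{\|d\|}{\sqrt\delta},\qquad \Lambda=\frac{[d]^2}{\sqrt\delta\,\|d\|},\qquad Z=\langle y,Ky\rangle,\qquad \Pi=L\big((\ell_0-\ell)_++\eta\big),
$$
$$
V=\tfrac12\langle y,W^{-1}Ky\rangle-\tfrac12\langle y^*,W^{-1}Ky^*\rangle+\varepsilon\Delta+\Pi.
$$

We choose $L$ large, then $\varepsilon$ small, then $\delta$ small. Below, $c$ and $O(\cdot)$ are independent of $L$ and $\varepsilon$, while $o(\cdot)$ is taken with both fixed.

If $V\le0$, then $\varepsilon\Delta+\Pi=O(1)$. Hence

$$
\|y\|=O(\sqrt\delta/\varepsilon),\qquad h\ge h_c-O(1/L)-o(1), \tag{E8}
$$

and Lemma 6 applies. We also have

$$c[d]\le\Lambda\le\Delta,\qquad [d]^2=o(1)\Lambda,\qquad |\sigma|=O([d]/\varepsilon).$$

Since $W^{-1}K=1+b^*K$, Eq. (E2) shows that on $V=0$

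$$
Z=\frac1{2a}-2\kappa(\varepsilon\Delta+\Pi)+o(1). \tag{E9}
$$

**Lemma 8.** *The set $\{V<0\}$ is forward invariant.*

*Proof.* We show that the left derivative of $V$ is negative whenever $V=0$. A nonnegative term that vanishes at that instant has nonpositive left derivative and may be dropped. In particular, if $d=0$ we omit the terms containing $d/\|d\|$ and set $\Lambda=0$.

*Step 1: equations of motion.* Split $v-v^*$ by changing first $e$, then $h$, then $y$ to their starred values. Use the Lipschitz bound, (E3) and (E5) for the three differences. With (C2) we obtain

$$
\begin{aligned}
\langle p,W^{-1}\dot y\rangle={}&-\langle p,K^{-1}d\rangle+(a\sigma-\vartheta\ell)\langle p,y\rangle-\tfrac13g'''\langle p,d^3\rangle\\
&+o(1)[p][d]+\sqrt\delta\,\|p\|\big(o(1)|\ell|+O(\eta)+o_N(1)\big).
\end{aligned} \tag{E10}
$$

Here $c\le\vartheta=O(1)$, and we used the mean value theorem in the form

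$$g'(h)-g'(h^*)+\tfrac12g'''\sigma=-\vartheta\ell+(a+o(1))\sigma.$$

Taking $p=Wy$ gives $\dot\sigma=o(1)([d]+|\ell|+\eta)+o_N(1)$. The same splitting gives

$$
\bar v-\overline{v^*}=g(h)-g(h^*)+\tfrac12g''\sigma+o(1)([d]+|\ell|+\eta).
$$

Suppose $\ell\le\ell_0$, so that $h=h_c+O(1/L)$. The terms linear in $\sigma$ cancel in $\dot h$, because $1-w_cg'(h_c)=w_c\lambda$. Therefore

$$
\dot\ell=-\vartheta'\ell+(w-w^*)\bar v+o(1)([d]+\eta)+o_N(1),\qquad c\le\vartheta'\le1.
$$

Since $\bar v\ge m_c/2$, the first two terms sum to at least $\vartheta'(\ell_0-\ell)$. For any $\ell$, (A3) also gives $\dot\eta\le-\eta/2+o(1)([d]+|\ell|)$. Thus

$$
\dot\Pi\le-c\Pi+o(1)(\Lambda+|\ell|)+o_N(1). \tag{E11}
$$

*Step 2: the main cancellation.* The derivative of $V-\Pi$ is given by (E10) with

$$p=Ky+\frac{\varepsilon d}{\sqrt\delta\,\|d\|}.$$

For this vector, $\sqrt\delta\|p\|=O(1)$ and $[p][d]=O(\Lambda)$. We examine the main terms of (E10) that do not contain $\ell$, using $\sigma=2\langle d,y\rangle-|d|^2$.

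The part $Ky$ contributes

$$-\tfrac12|d|^2+\sigma\big(aZ-\tfrac12\big)-\tfrac13g'''\langle Ky,d^3\rangle.$$

Since $\max|y_\nu^*|=o_N(1)$, we have $|\langle Ky,d^3\rangle|\le Z|d|^2+o_N(1)$. By (E9) and $|g'''|<3a$, the first and third terms sum to at most $-c|d|^2+o_N(1)$. By (E9) and $-\sigma\le2|y^*||d|$, the middle term is at most $O(\varepsilon)|d|^2+o(1)(\Lambda+\Pi)$.

For the part proportional to $d$, put

$$\chi=1-\frac{2a\langle d,y\rangle^2}{[d]^2}.$$

Cauchy–Schwarz gives $\chi\ge1-2aZ\ge-o(1)$. Before multiplication by $\varepsilon/(\sqrt\delta\|d\|)$, this part contributes

$$
-\chi[d]^2-a|d|^2\langle d,y\rangle-\tfrac13g'''\sum_\nu d_\nu^4\le-\chi[d]^2+a|y^*||d|^3.
$$

After multiplication it is at most $-\varepsilon\chi\Lambda+O(\varepsilon)|d|^2$.

For small $\varepsilon$, the terms in $|d|^2$ have a nonpositive sum. For large $L$, the error $O(\eta)=O(\Pi/L)$ is absorbed by (E11). Hence

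$$
\dot V\le-\varepsilon\chi\Lambda-\vartheta\ell\langle p,y\rangle-c\Pi+o(1)(\Lambda+|\ell|)+o_N(1). \tag{E12}
$$

Moreover,

$$\langle p,y\rangle=Z+\kappa\varepsilon(\Delta-\Lambda)+O(\varepsilon).$$

This lies between $-O(\varepsilon)$ and $O(1)$. By (E9) and $Z\ge0$, it is also at least $1/(4a)-\kappa(\Pi+\varepsilon\Lambda)-O(\varepsilon)$. Put $c_0=1/(16a\kappa)$.

*Step 3: the case $\max(\Pi,\varepsilon\Lambda)\ge c_0$.* Since $-\Pi/L\le\ell\le O(1)$, the second term of (E12) is at most $O(\varepsilon+\Pi/L)$. If $\varepsilon\Lambda\ge c_0$, then $[d]^2/\|d\|^2=\Lambda/\Delta\ge c$, and so $\chi=1-o(1)$. In either alternative, $\dot V\le-c+O(\varepsilon)+o(1)<0$.

*Step 4: the case $\max(\Pi,\varepsilon\Lambda)<c_0$.* Now $\langle p,y\rangle\ge c$, so

$$-\vartheta\ell\langle p,y\rangle\le-c(|\ell|+\ell_0)+O(\Pi/L).$$

It remains to absorb $o(1)\Lambda$ in (E12). There are three possibilities.

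If $\Pi\ge\varepsilon\Delta$, it is absorbed by $-c\Pi$, because $\Lambda\le\Delta$.

If $\Delta\ge\varepsilon$, then (E9) gives $\chi\ge c\varepsilon^2$, and it is absorbed by $-\varepsilon\chi\Lambda$.

Otherwise $\Pi<\varepsilon\Delta$ and $\Delta<\varepsilon$. Put $n=Ky$. The identity $V=0$ gives

$$\langle n,W^{-1}d\rangle=\tfrac12\langle d,W^{-1}Kd\rangle-\varepsilon\Delta-\Pi=O(\varepsilon\Delta).$$

Also $\|n\|\ge Z/(\sqrt\kappa|y|)\ge c/\sqrt\delta$. The cosine of the angle between $n$ and $d$, for the norm $\|\cdot\|$, is therefore $O(\varepsilon)$. Write $d=\tau n+d^\perp$, orthogonally for the norm $[\cdot]$. The angle bound gives $\|d^\perp\|\ge|\tau|\|n\|/2$. Hence

$$[\tau n]=|\tau|\sqrt Z=O(\sqrt\delta\,\|d^\perp\|)=O([d^\perp]),$$

and so

$$\chi[d]^2=[d^\perp]^2+(1-2aZ)[\tau n]^2\ge c[d]^2.$$

Again $-\varepsilon\chi\Lambda$ absorbs the error.

In all three cases $\dot V\le-c\ell_0+o_N(1)<0$. ∎

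It remains to show that the trajectory enters this region. Apply Lemma 4 with $\theta$ small compared with $1/L$. Since $h_w\ge h_c$, the growth rate of $\|y\|$ is at most $1/4$. At time $T=\ln(1/\delta)$ we therefore have

$$\|y\|=O_\theta(\delta^{3/4}),\qquad h\ge h_c-\theta,\qquad \eta=O(\sqrt\delta).$$

Consequently

$$V(T)\le-\frac1{4a\kappa}+O(\varepsilon)+L\theta+o(1)<0.$$

By Lemma 8, (E8) holds at all later times. The limiting equilibrium has $m=g(h)+o(1)\ge0.9\,m_c$, so the item is recalled.

The cue has a density, so this limit is almost surely stable. For $w<\kappa$, Lemma 7 and compactness place its overlap within $o_N(1)$ of that of a solution of Eq. (5). This completes the proof of Theorem 2. ∎

## References

[1] C. Castellano, S. Fortunato, V. Loreto, Rev. Mod. Phys. 81 (2009) 591.

[2] G. Boschi, C. Cammarota, R. Kühn, Physica A 558 (2020) 124909.

[3] G. Boschi, C. Cammarota, R. Kühn, Opinion dynamics with emergent collective memory: the impact of a long and heterogeneous news history, arXiv:2011.02445.

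[4] J. J. Hopfield, Proc. Natl. Acad. Sci. USA 81 (1984) 3088.

[5] D. J. Amit, H. Gutfreund, H. Sompolinsky, Ann. Phys. 173 (1987) 30.

[6] J.-P. Nadal, G. Toulouse, J.-P. Changeux, S. Dehaene, Europhys. Lett. 1 (1986) 535; M. Mézard, J.-P. Nadal, G. Toulouse, J. Physique 47 (1986) 1457.

[7] R. Kühn, S. Bös, J. Phys. A 26 (1993) 831.

[8] C. M. Newman, Neural Networks 1 (1988) 223.

[9] J. Feng, M. Shcherbina, B. Tirozzi, On the critical capacity of the Hopfield model, arXiv:math-ph/0012038.

[10] A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, arXiv:cond-mat/9507111.

[11] M. Talagrand, Probab. Theory Relat. Fields 110 (1998) 177.

[12] M. Stojnic, Capacity of the Hebbian-Hopfield network associative memory, arXiv:2403.01907.

[13] F. Camilli, P. Contucci, E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.

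[14] L. Viana, J. Physique 49 (1988) 167.

[15] S. Betteti, G. Baggio, F. Bullo, S. Zampieri, Input-driven dynamics for robust memory retrieval in Hopfield networks, arXiv:2411.05849.

[16] U. Pereira-Obilinovic, J. Aljadeff, N. Brunel, Forgetting leads to chaos in attractor networks, arXiv:2112.00119.

[17] E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.

[18] M. Bayati, A. Montanari, IEEE Trans. Inf. Theory 57 (2011) 764.

[19] T. Wang, X. Zhong, Z. Fan, Universality of approximate message passing algorithms and tensor networks, arXiv:2206.13037.

[20] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Bologna (1984) 115.

[21] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, Math. Program. 176 (2019) 311.

[22] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer (2017) 277.

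[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press (2018).
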